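# On the best convergence rate of one-vector splitting schemes for three operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines, up to absolute constants, how fast a splitting scheme with fixed coefficients and one stored vector can solve $A(u)+B(u)+C(u)=0$. Here $A$ is continuous and monotone, $B$ and $C$ are gradients of convex functions with Lipschitz constants $L_B\ge L_C$, and $B$ is $\mu$-strongly monotone with $L_B\ge2\mu$. With $N\ge4$ operator evaluations or resolvents per iteration, the least worst-case cost per digit of accuracy is of order $\sqrt{L_B/\mu}+L_C/(N\mu)$.

## 1 Introduction

A zero of the sum of two monotone mappings on $\mathbb R^n$ can be computed from their resolvents $J_A^\lambda=(I+\lambda A)^{-1}$ and $J_B^\lambda$ by the Douglas-Rachford method [4, 10]. He and Yuan [7] proved an $O(1/k)$ rate for its squared residual after writing it as

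$$u^{k+1}+\lambda B(u^{k+1})=u^k+\lambda B(u^k)-\gamma\big[u^k-J_A^\lambda(u^k-\lambda B(u^k))\big].\tag{1.1}$$

In this form $B$ is both evaluated and inverted, and nothing but $u^k$ passes from one iteration to the next. Suppose that $B$ is a $\mu$-strongly monotone, $L_B$-Lipschitz gradient. Then (1.1), with suitable parameters, needs only $O(\sqrt{L_B/\mu})$ iterations per digit [6]. It thus has the speed of an accelerated gradient method without storing a momentum.

We ask how much of this speed a one-vector recursion can keep for

$$A(u)+B(u)+C(u)=0.\tag{1.2}$$

Throughout, $A$ is continuous and monotone, $B$ is as above, and $C=\nabla h$ is the $L_C$-Lipschitz gradient of a convex function. We assume $L_B\ge2\mu>0$ and $L_B\ge L_C>0$. The class of these problems, in all dimensions, is denoted by $\mathcal P$, and the unique solution of (1.2) by $u^*$.

The known results on storage in splitting methods do not answer this question. Ryu [13] showed that resolvents and one stored vector cannot encode the zeros of three arbitrary maximal monotone operators. The least storage for methods that call each operator once was found in [11, 12]. But convergent one-vector schemes for $\mathcal P$ do exist, for example that of Davis and Yin [3], whose step size is $O(1/L_C)$. The issue is whether the resolvent of $C$, or a longer iteration, can overcome this restriction.

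As for rates, the lower bounds of Woodworth and Srebro [15] allow resolvents but put no limit on storage, and they are of square-root order in the condition number. Arjevani, Shalev-Shwartz and Shamir [2] obtained bounds of linear order for stationary one-step methods in which the right-hand side enters through a scalar or diagonal matrix. That assumption excludes (1.1).

We allow any fixed arrangement of $N\ge4$ evaluations and resolvents per iteration, with coefficients tuned to $\mu,L_B,L_C$. We prove that the least worst-case number of calls per digit is of exact order

$$\sqrt{\frac{L_B}{\mu}}+\frac{L_C}{N\mu}.\tag{1.3}$$

The first term is the cost for two operators. The second term is the price of keeping one vector, and it is already forced by symmetric positive definite $3\times3$ matrices. In particular, for bounded $N$ no scheme improves on the order of the Davis-Yin method. We also construct a scheme that attains (1.3) for every $N\ge4$, by contracting the quantity used in [7]. To our knowledge, the second term of the lower bound and the matching scheme are new. Adaptive or random coefficients are not covered, and we do not optimize constants.

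## 2 Preliminaries

We begin with the schemes to be compared. A *call* applies one of $A,B,C$, or one of their resolvents with any positive parameter, to a vector.

**Definition 2.1** A *one-vector scheme with $N$ calls* maps $z^k\in\mathbb R^n$ to $z^{k+1}\in\mathbb R^n$ and to an output $u^k$ by at most $N$ calls. The argument of each call is a linear combination of $z^k$ and the results of earlier calls in that iteration. The vectors $z^{k+1}$ and $u^k$ are linear combinations of $z^k$ and all these results. The sequence of calls and the real coefficients may depend on $\mu,L_B,L_C,N$, but on nothing else.

The *convergence factor* of a scheme on a class of problems is

$$\rho=\sup\ \limsup_{k\to\infty}\|u^k-u^*\|^{1/k},$$

where the supremum is over the class and over $z^0$. When $\rho<1$, the cost per digit is proportional to $N/\ln(1/\rho)$. The recursion (1.1) has $z^k=u^k$, but we do not require this.

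Two known results will be used.

**Lemma 2.1** *Let $A$ be maximal monotone, and let $F$ be a $1$-strongly monotone, $\kappa$-Lipschitz gradient. Let $p^*$ be the zero of $A+F$. The iterates $p^i$ of (1.1), with $F$ in place of $B$, $\gamma=2$ and step size $\kappa^{-1/2}$, satisfy*

$$\|p^i-p^*\|\le(1+\sqrt\kappa)\,e^{-2i/\sqrt\kappa}\,\|p^0-p^*\|.\tag{2.1}$$

**Proof.** By [6], each iteration multiplies the norm of $(p^i-p^*)+\kappa^{-1/2}(F(p^i)-F(p^*))$ by at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)\le e^{-2/\sqrt\kappa}$. This norm lies between $\|p^i-p^*\|$ and $(1+\sqrt\kappa)\|p^i-p^*\|$. □

Computing $p^i$ takes one evaluation of $F$ and $2i$ resolvents.

**Lemma 2.2** *Let $p$ be a real polynomial of degree at most $d$ with $|p|\le1$ on $[0,1]$. For $j\ge0$, $\varepsilon>0$ and $s\in[-\varepsilon,0]$,*

$$\frac{|p^{(j)}(s)|}{j!}\le\frac{(2d)^{2j}}{(2j)!}\,e^{2d\sqrt\varepsilon}.\tag{2.2}$$

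**Proof.** V. A. Markov's inequality gives $|p^{(j)}|\le 2^jd^{2j}/(2j-1)!!$ on $[0,1]$. By Chebyshev's extremal property, passing to $[-\varepsilon,0]$ costs at most the factor $\cosh(2d\,\mathrm{arsinh}\sqrt\varepsilon)\le e^{2d\sqrt\varepsilon}$. □

Next we describe the test problems. For $\nu\in\{2,3\}$ and $L>\mu$, let $\mathcal Q_\nu(L)$ consist of the problems in $\mathbb R^\nu$ with

$$A(u)=M_1u-f,\qquad B(u)=M_2u,\qquad C(u)=M_3u.$$

Here $M_1,\dots,M_\nu$ are symmetric with spectra in $[\mu,L]$, and $M_3=0$ if $\nu=2$. Then $\mathcal Q_2(L_B)\subset\mathcal P$, and $\mathcal Q_3(L_C)\subset\mathcal P$ if $L_C>\mu$.

Let $\xi_1,\dots,\xi_\nu$ be unit vectors in $\mathbb R^{\nu-1}$ with sum zero. They are $\pm1$ for $\nu=2$, and they meet at $120^\circ$ for $\nu=3$. For $0<a<b$ and $0<s<1$, set

$$\eta_i=\begin{pmatrix}\xi_i\\1\end{pmatrix},\qquad \Delta=\mathrm{diag}(\sqrt s\,I_{\nu-1},\sqrt{1-s}),\qquad M_i=aI+(b-a)\Delta\eta_i\eta_i^T\Delta.\tag{2.3}$$

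Since $\Delta\eta_i$ is a unit vector, $\Delta\eta_i\eta_i^T\Delta$ is an orthogonal projection. Hence $M_i$ has the eigenvalues $a,b$, and every function of $M_i$ is an affine function of this projection, with coefficients independent of $s$. Operators with few eigenvalues serve a similar purpose in [15].

The similarity $X\mapsto\Delta X\Delta^{-1}$ turns the projections into

$$P_i(s)=\mathrm{diag}(sI_{\nu-1},1-s)\,\eta_i\eta_i^T,$$

which are affine in $s$. It leaves $M_1+M_2+M_3$ unchanged, because this sum is the diagonal matrix

$$S(s)=\nu\,\mathrm{diag}\Big(\frac{(b-a)(s+\varepsilon)}{\nu-1}I_{\nu-1},\ a+(b-a)(1-s)\Big),\qquad \varepsilon=\frac{(\nu-1)a}{b-a}.\tag{2.4}$$

In these coordinates a scheme with $N$ calls reads

$$z^{k+1}=T(s)z^k+E(s)f,\qquad u^k=H(s)z^k+D(s)f.\tag{2.5}$$

The matrices $T,E,H,D$ are noncommutative polynomials of degree at most $N$ in the $P_i(s)$. They are therefore matrix polynomials of degree at most $N$ in $s$, and we regard them as defined for all real $s$.

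Each $P_i(0)$ is block lower triangular, with diagonal blocks $0_{\nu-1}$ and $1$. Consequently

$$T(0)=\begin{pmatrix}t(a)I_{\nu-1}&0\\ *&t(b)\end{pmatrix},\qquad H(0)=\begin{pmatrix}g(a)I_{\nu-1}&0\\ *&g(b)\end{pmatrix},\tag{2.6}$$

where $t(x)I$ and $g(x)I$ are the corresponding matrices for $M_1=\dots=M_\nu=xI$.

## 3 Main results

We prove the lower bound first. The difficulty is that convergence bounds the eigenvalues of $T(s)$, but not its entries. An individual eigenvalue need not be a polynomial in $s$, so Markov's inequality cannot be applied to it. The next lemma uses two double eigenvalues instead.

**Lemma 3.1** *Let $Q(s)$ be a real $3\times3$ matrix polynomial of degree at most $N$, where $N\ge1$. Suppose that its eigenvalues have modulus at most $2$ for $s\in[0,1]$. If $\varepsilon>0$ and $q\in\mathbb R$ satisfy*

$$\operatorname{rank}Q(-\varepsilon)\le1,\qquad \operatorname{rank}(Q(0)-qI)\le1,$$

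*then*

$$|q|\le20N^2\varepsilon\,e^{2N\sqrt\varepsilon}.\tag{3.1}$$

**Proof.** Write $\det(xI-Q(s))=x^3-c_1(s)x^2+c_2(s)x-c_3(s)$. The degree of $c_j$ is at most $jN$. On $[0,1]$ we have $|c_1|\le6$, $|c_2|\le12$ and $|c_3|\le8$.

Put $\tau=q/\varepsilon$, and restrict the characteristic polynomial to the line $x=\tau(s+\varepsilon)$:

$$\varphi(s)=\tau^3(s+\varepsilon)^3-\tau^2(s+\varepsilon)^2c_1(s)+\tau(s+\varepsilon)c_2(s)-c_3(s).$$

The matrix $\tau(s+\varepsilon)I-Q(s)$ has rank at most one at $s=-\varepsilon$ and at $s=0$. Its determinant $\varphi$ therefore vanishes to second order at both points, and the divided difference $\varphi[-\varepsilon,-\varepsilon,0,0]$ is zero. In a divided difference, each factor $s+\varepsilon$ cancels one node $-\varepsilon$. Thus

$$\tau^3-c_1[0,0]\,\tau^2+c_2[-\varepsilon,0,0]\,\tau-c_3[-\varepsilon,-\varepsilon,0,0]=0.\tag{3.2}$$

The divided difference of $c_j$ in (3.2) equals $c_j^{(j)}(s_j)/j!$ for some $s_j\in[-\varepsilon,0]$. With $W=N^2e^{2N\sqrt\varepsilon}$, Lemma 2.2 gives

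$$|\tau|^3\le12W|\tau|^2+128W^2|\tau|+519W^3.$$

Since $12/20+128/20^2+519/20^3<1$, we obtain $|\tau|<20W$, which is (3.1). □

The hypotheses of Lemma 3.1 follow from convergence of the output alone.

**Lemma 3.2** *Suppose that a one-vector scheme has convergence factor at most $\rho<1$ on $\mathcal Q_\nu(L)$. There are $a<b$ in $[\mu,L]$, arbitrarily close to $\mu$ and $L$ respectively, for which $T(s)$ has spectral radius at most $\rho$ on $[0,1]$ and*

$$\operatorname{rank}(I-T(-\varepsilon))\le1.\tag{3.3}$$

**Proof.** For $M_1=\dots=M_\nu=xI$, the output is $g(x)z^k+d(x)f$, where $g$ and $d$ are rational functions without a pole at $0$. If $g$ vanished identically, convergence would give $d(x)=1/(\nu x)$ on $[\mu,L]$, which is impossible. We may therefore choose $a,b$ with $g(a)g(b)\ne0$.

By (2.6), $H(s)$ is then invertible for all but finitely many $s$. At the remaining $s\in(0,1)$, take $f=0$ and an arbitrary $z^0$ in (2.5). It follows that the spectral radius of $T(s)$ is at most $\rho$. Continuity extends this bound to $[0,1]$.

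Let $Q=I-T$. Passing to the limit in (2.5) gives an identity of rational matrix functions,

$$S^{-1}=D+HQ^{-1}E.$$

Suppose that $Q(-\varepsilon)$ has an invertible $2\times2$ submatrix. Block inversion with respect to it gives $Q^{-1}=R_1+R_2$, where $R_1$ has no pole at $-\varepsilon$ and $R_2$ has rank at most $\nu-2$. Hence

$$(s+\varepsilon)\,(S^{-1}-D-HR_1E)$$

has rank at most $\nu-2$ near $-\varepsilon$. By (2.4), its limit as $s\to-\varepsilon$ has rank $\nu-1$. This contradiction proves (3.3). □

**Theorem 3.1** *Consider a one-vector scheme with $N$ calls, and let $L>\mu$.*

*(i) Its convergence factor on $\mathcal Q_3(L)$ satisfies*

$$1-\rho\le20N^2\varepsilon\,e^{2N\sqrt\varepsilon},\qquad \varepsilon=\frac{2\mu}{L-\mu}.\tag{3.4}$$

*(ii) Its convergence factor on $\mathcal Q_2(L)$ satisfies*

$$\rho\ge\exp\big(-2N\sqrt{\mu/(L-\mu)}\big).\tag{3.5}$$

**Proof.** We may assume $\rho<1$. Choose $a,b$ by Lemma 3.2. It suffices to prove the bounds with $\varepsilon$ as in (2.4), and then to let $a\to\mu$ and $b\to L$.

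For (i), apply Lemma 3.1 to $Q=I-T$ and $q=1-t(a)$. The two rank conditions follow from (3.3) and (2.6). Since $t(a)$ is an eigenvalue of $T(0)$, we have $q\ge1-\rho$.

For (ii), $\operatorname{tr}T(s)^k$ has degree at most $Nk$ and is bounded by $2\rho^k$ on $[0,1]$. Lemma 2.2 gives

$$|\operatorname{tr}T(-\varepsilon)^k|\le2\big(\rho e^{2N\sqrt\varepsilon}\big)^k.$$

The spectral radius of a matrix $X$ equals $\limsup_k|\operatorname{tr}X^k|^{1/k}$, and $1$ is an eigenvalue of $T(-\varepsilon)$ by (3.3). Thus $\rho e^{2N\sqrt\varepsilon}\ge1$. □

Part (ii) is a bound of the familiar type in [15], included for completeness.

We now construct a scheme that matches both bounds. It performs $m$ Douglas-Rachford steps with a step size as large as $m/L_C$, at a total cost of $O(m)$ calls. Three ideas are borrowed: evaluation of $C$ at a running average, as in accelerated gradient methods [14]; inner loops of varying length, as in gradient sliding [9]; and restarting from a convex combination [5].

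Fix an integer $m\ge1$ and put

$$\lambda=\min\Big\{\frac m{L_C},\frac1{\sqrt{\mu L_B}}\Big\},\qquad \delta=\frac{\lambda\mu}2,\qquad K_j=\frac{\lambda L_C}{j}.\tag{3.6}$$

Given $u^k$, let $w_0=u^k+\lambda B(u^k)$ and $\bar y_0=0$. For $j=1,\dots,m$, compute

$$\begin{aligned}
x_j&=J_B^\lambda(w_{j-1}),\\
r_j&=\big((j-1)\bar y_{j-1}+p_j\big)/j,\\
y_j&=J_A^\lambda\big(2x_j-w_{j-1}-\lambda C(r_j)\big),\\
w_j&=w_{j-1}-(x_j-y_j),\qquad \bar y_j=\big((j-1)\bar y_{j-1}+y_j\big)/j,
\end{aligned}\tag{3.7}$$

where $p_j$ is specified below. The next iterate is defined by

$$u^{k+1}+\lambda B(u^{k+1})=\frac{w_m+\delta(w_0+\dots+w_{m-1})}{1+m\delta}.\tag{3.8}$$

The point $p_j$ is a prediction of $y_j$. If $K_j\le1$, take $p_j=x_j$. Otherwise consider

$$F_j(p)=p-(2x_j-w_{j-1})+\lambda C\big(((j-1)\bar y_{j-1}+p)/j\big).$$

This is a $1$-strongly monotone gradient with Lipschitz constant $\kappa_j=1+K_j$. Let $p_j$ be the result of

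$$i_j=\lceil2\sqrt{\kappa_j}\ln\kappa_j\rceil$$

iterations of Lemma 2.1 for the pair $(\lambda A,F_j)$, started at $x_j$. An affine change of variable reduces a resolvent of $F_j$ to one resolvent of $C$. All coefficients are fixed in advance, so (3.7)–(3.8) is a one-vector scheme with $z^k=u^k$.

**Lemma 3.3** *One iteration of (3.7)–(3.8) takes at most $40m$ calls, and four calls if $m=1$. Moreover,*

$$K_j\|y_j-p_j\|^2\le\|y_j-x_j\|^2,\qquad j=1,\dots,m.\tag{3.9}$$

**Proof.** Since $x_1=u^k$, there are $3m+1$ calls outside the inner loops. An inner loop occurs only if $j<m$, and then $\kappa_j\le2m/j$. These loops take at most

$$\sum_{j<m}\Big(3+4\sqrt{2m/j}\,\ln(2m/j)\Big)\le3m+4m\int_0^1\sqrt{2/t}\,\ln(2/t)\,dt\le34m$$

calls. This proves the first assertion.

Inequality (3.9) is clear if $K_j\le1$. Otherwise, let $p^*$ be the zero of $\lambda A+F_j$ and put $d=\|x_j-p^*\|$. Since $\kappa_j>2$, Lemma 2.1 gives

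$$\|p_j-p^*\|\le(1+\sqrt{\kappa_j})\kappa_j^{-4}d\le d/\kappa_j^2.$$

The mapping $p\mapsto J_A^\lambda(p-F_j(p))$ is $K_j$-Lipschitz, fixes $p^*$, and sends $p_j$ to $y_j$. Thus $\|y_j-p^*\|\le K_jd/\kappa_j^2\le d/4$. It follows that

$$\sqrt{K_j}\,\|y_j-p_j\|\le\frac{\sqrt{K_j}}{\kappa_j}\,d\le\frac d2,\qquad \|y_j-x_j\|\ge\frac{3d}4,$$

and (3.9) is proved. □

**Theorem 3.2** *For every problem in $\mathcal P$, the sequence generated by (3.7)–(3.8) satisfies*

$$\|(u^{k+1}-u^*)+\lambda(B(u^{k+1})-B(u^*))\|^2\le\frac{\|(u^k-u^*)+\lambda(B(u^k)-B(u^*))\|^2}{1+m\lambda\mu/2}.\tag{3.10}$$

**Proof.** Let $w^*=u^*+\lambda B(u^*)$. For fixed $j$, write

$$\tilde A=A(y_j)-A(u^*),\qquad \tilde B=B(x_j)-B(u^*),\qquad \tilde C=C(r_j)-C(u^*).$$

By (3.7), $w_{j-1}-w^*=x_j-u^*+\lambda\tilde B$ and $x_j-y_j=\lambda(\tilde A+\tilde B+\tilde C)$. Hence

$$(w_{j-1}-w^*)^T(x_j-y_j)=\|x_j-y_j\|^2+\lambda(y_j-u^*)^T(\tilde A+\tilde C)+\lambda(x_j-u^*)^T\tilde B.\tag{3.11}$$

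The number $(x_j-u^*)^T\tilde B$ is at least $\mu\|x_j-u^*\|^2$. By cocoercivity it is also at least $\|\tilde B\|^2/L_B$. Using (3.6), we get

$$\|w_{j-1}-w^*\|^2\le\Big(\frac1\mu+2\lambda+\lambda^2L_B\Big)(x_j-u^*)^T\tilde B\le\frac4\mu(x_j-u^*)^T\tilde B.$$

Combining this with (3.11) and the monotonicity of $A$ yields

$$\|w_j-w^*\|^2\le(1-\delta)\|w_{j-1}-w^*\|^2-\|x_j-y_j\|^2-2\lambda(y_j-u^*)^T\tilde C.\tag{3.12}$$

To treat the last term, let $\psi(v)=h(v)-h(u^*)-(v-u^*)^TC(u^*)$. This function is convex and nonnegative, with $\psi(u^*)=0$ and $\nabla\psi(r_j)=\tilde C$. Put $v_j=((j-1)\bar y_{j-1}+u^*)/j$, so that $\bar y_j=v_j+(y_j-u^*)/j$. The descent lemma and convexity give

$$\begin{aligned}
\psi(\bar y_j)&\le\psi(r_j)+(\bar y_j-r_j)^T\tilde C+\frac{L_C}{2j^2}\|y_j-p_j\|^2\\
&\le\psi(v_j)+\frac1j(y_j-u^*)^T\tilde C+\frac{L_C}{2j^2}\|y_j-p_j\|^2.
\end{aligned}$$

Since $j\psi(v_j)\le(j-1)\psi(\bar y_{j-1})$, we obtain

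$$2\lambda\big[j\psi(\bar y_j)-(j-1)\psi(\bar y_{j-1})\big]\le2\lambda(y_j-u^*)^T\tilde C+K_j\|y_j-p_j\|^2.\tag{3.13}$$

Add (3.12) and (3.13), use (3.9), and sum over $j$. As $\psi\ge0$,

$$\|w_m-w^*\|^2+\delta\sum_{j=0}^{m-1}\|w_j-w^*\|^2\le\|w_0-w^*\|^2.$$

Now (3.10) follows from (3.8) and the convexity of the squared norm. □

The two theorems together give (1.3).

**Theorem 3.3** *Let $N\ge4$, $L_B\ge2\mu$ and $L_B\ge L_C>0$. Let $\rho_N$ be the infimum of the convergence factors on $\mathcal P$ of all one-vector schemes with $N$ calls. There is an absolute constant $c>0$ such that*

$$cR\le\ln\frac1{\rho_N}\le90R,\qquad R=\min\Big\{\frac{N^2\mu}{L_C},\ N\sqrt{\frac{\mu}{L_B}}\Big\}.\tag{3.14}$$

**Proof.** Consider a scheme with factor $\rho<1$, and put $y=N^2\mu/L_C$. By (3.5) with $L=L_B$,

$$\ln(1/\rho)\le3N\sqrt{\mu/L_B}\le3\sqrt y.$$

If $y>1/400$, the last expression is at most $60y$. If $y\le1/400$, use (3.4) with $L=L_C$. Then $N^2\varepsilon\le3y$, so $1-\rho\le72y\le0.18$ and $\ln(1/\rho)\le90y$. This proves the right inequality.

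For the left inequality, take

$$m=\min\Big\{\max\{1,\lfloor N/40\rfloor\},\ \big\lceil L_C/\sqrt{\mu L_B}\,\big\rceil\Big\}.$$

Then

$$\lambda\ge\min\Big\{\frac N{80L_C},\frac1{\sqrt{\mu L_B}}\Big\},\qquad m\delta\le\frac12\Big(\frac{L_C}{L_B}+\sqrt{\frac\mu{L_B}}\Big)\le1.$$

By Lemma 3.3, at least $N/(80m)$ complete iterations of (3.7)–(3.8) fit into $N$ calls. We regard their composition as one iteration. By Theorem 3.2, each of them multiplies the norm in (3.10) by at most $(1+m\delta)^{-1/2}\le e^{-m\lambda\mu/8}$. This norm dominates $\|u^k-u^*\|$, so

$$\ln(1/\rho_N)\ge N\lambda\mu/640\ge cR.\qquad\square$$

Thus a one-vector scheme can reach the two-operator cost $O(\sqrt{L_B/\mu})$ exactly when its iterations have length at least of order $L_C/\sqrt{\mu L_B}$.

## 4 Applications to three-operator schemes

For $m=1$, the scheme (3.7)–(3.8) becomes

$$u^{k+1}+\lambda B(u^{k+1})=u^k+\lambda B(u^k)-\gamma\big[u^k-J_A^\lambda(u^k-\lambda B(u^k)-\lambda C(u^k))\big],\tag{4.1}$$

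with $\gamma=1/(1+\delta)$. This is the Davis-Yin method [3] written in the form (1.1). By Theorem 3.3, its cost $O(\sqrt{L_B/\mu}+L_C/\mu)$ is of optimal order among one-vector schemes with a bounded number of calls. It achieves this without using the resolvent of $C$.

The natural way to use that resolvent is the three-stage recursion

$$\begin{aligned}
v+\lambda A(v)&=u^k-\lambda B(u^k)-\lambda C(u^k),\\
v'+\lambda C(v')&=v+\lambda C(u^k),\\
u^{k+1}+\lambda B(u^{k+1})&=v'+\lambda B(u^k).
\end{aligned}\tag{4.2}$$

It goes back to [4], and a scheme of this kind for convex minimization is studied in [1]. Theorem 3.1 shows that no choice of step sizes, relaxation or finitely many correction stages, their number being fixed, makes its cost on $\mathcal Q_3(L)$ of smaller order than $L/\mu$.

A periodic parameter sequence is covered by counting a whole period as one iteration. The period must therefore have length at least of order $\sqrt{L/\mu}$ before the square-root cost becomes possible. At that length, the explicit cyclic Chebyshev iteration already attains this cost on $\mathcal Q_3(L)$.

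Finally, Lemma 3.1 gives a quantitative step size restriction for the parabolic system

$$u'+(M_1+M_2+M_3)u=f.\tag{4.3}$$

Consider a one-step method $u^{k+1}=Tu^k+Ef$ with time step $\Delta t$. It is formed from fixed linear combinations of $u^k$, $f$ and the results of $N\ge1$ calls. A call may now apply any fixed continuous real function of a single $M_i$, such as a resolvent or an exponential. We assume that the method preserves steady states, that is, $I-T=E(M_1+M_2+M_3)$. We also assume that $E=\Delta t\,I$ when all $M_i$ vanish.

**Corollary 4.1** *Suppose that $T$ has spectral radius at most $1$ for all symmetric $3\times3$ matrices $M_i$ with spectra in $[0,L]$. Then*

$$\Delta t\le\frac{40N^2}{3L}.\tag{4.4}$$

**Proof.** Use (2.3) with $\nu=3$, $b=L$ and a small $a>0$. As in Section 2, $Q(s)=I-T(s)$ is a matrix polynomial of degree at most $N$. Its eigenvalues have modulus at most $2$ on $[0,1]$. The identity $Q(s)=E(s)S(s)$ gives $\operatorname{rank}Q(-\varepsilon)\le1$.

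By (2.6), Lemma 3.1 applies with $q=1-t(a)=3a(\Delta t+o(1))$ and $\varepsilon=2a/(L-a)$. Dividing (3.1) by $3a$ and letting $a\to0$ gives (4.4). □

The explicit first-order Runge-Kutta-Chebyshev method with $\lfloor N/3\rfloor$ stages satisfies these assumptions when $3L\Delta t\le2\lfloor N/3\rfloor^2$; see [8]. Hence (4.4) has the right order in $N$ and $L$. For such methods, implicit or exponential stages enlarge the worst-case stable time step by at most a constant factor.
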